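# Parameter sharing has its own layer collapse on exchangeable data

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that is pruned too hard loses its connection to the input. Randomized parameter sharing (RPS) removes no connection, which suggests that it escapes this failure. We show that it has a collapse of its own.

Consider a network that reads $d$ exchangeable features from a $q$-letter alphabet only through a dense layer hashed into $m$ buckets. The hash is either element-wise or STABLE-RPS with a random permutation. Suppose the network has $n$ hashed weights and $K$ bits of trained state. For every depth, activation and training algorithm, its output holds only $O(qKm\log n/d)$ nats about the input beyond the histogram of the feature values. For binary features this rate is attained up to logarithmic factors.

The bound determines the memory needed to output $r$ chosen binary features when a random $k\le d/2$ of the $d$ features are active. Polynomial-size RPS networks need $\tilde\Theta(r+\sqrt{rk})$ bits. Informed pruning needs $\Theta(r\log d)$, random pruning $\Omega(d)$, and Gaussian random subspaces $\Omega(rk)$. The main tool is an entropy inequality for the histogram of an exchangeable vector on a random subset.

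## 1 Introduction

Every compression method eventually fails, and it is natural to ask *what breaks first as the memory budget shrinks*. For pruning, a known answer is layer collapse: the surviving weights stop connecting the input to the output (Tanaka et al., 2020). Desai and Shrivastava (2023) argue for randomized parameter sharing on this ground. They point out that a hashed embedding table stays non-degenerate at every budget. They also find experimentally that uninformed sharing overtakes highly informed pruning at high compression. This paper asks: *does a layer that stays connected also stay usable?*

Consider an input of $d$ random bits whose label is the first bit. Informed pruning keeps a single path. Random pruning with $m\ll d$ weights almost always misses the relevant bit. Under RPS with $m$ buckets, every neuron sees that bit, and a wide layer may even be injective. However, each neuron mixes the bit with about $d/m$ others under random signs. To undo the mixing, the later layers must know something about the hash, and they must keep this knowledge in the same small memory.

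We find the cost of this knowledge. On exchangeable binary data, one stored bit yields about $m/d$ bits of information on the input, apart from its histogram. With $O(m)$ bits in total, a network therefore extracts about $m^2/d$ bits, and it collapses near $m=\sqrt d$. Depth does not move this point, and width enters the bound only through a logarithm.

Our contributions are as follows.

- We prove an information limit for every network with a dense hashed first layer and exchangeable finite-alphabet inputs (Theorem 1). The proof rests on an entropy inequality for a single bucket (Theorem 2).
- We obtain the same limit for the cache-efficient, unpermuted STABLE-RPS mapping, for uniform $\pm1$ inputs and a small amount of test-time noise (Theorem 3).
- We match Theorem 1, up to logarithms, with a network whose weights all come from one globally shared array. On a feature-selection task this separates RPS polynomially from random pruning, Gaussian subspaces and informed pruning (Theorem 4).

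## 2 Background

### 2.1 Parameter sharing and the network model

RPS stores an array $\psi$ with entries indexed by $0,\dots,m-1$. Weight $e$ is recovered as $\lambda g(e)\psi[h(e)]$. Here $h$ is the bucket map, the $g(e)$ are independent uniform signs, and $\lambda$ is a multiplier for each module. Except in Section 4, $h$ is one of the following.

- **Element-wise** (Chen et al., 2015). The values $h(e)$ are independent and uniform.
- **Permuted STABLE-RPS.** The $n$ weights are permuted uniformly and cut into partitions of length $m$. Each partition is laid on the array with a random cyclic offset. Every bucket then has load $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. Desai and Shrivastava (2023) use this version in their variance analysis.

The hash is truly random and is not charged to memory. A *hashed network with $K$ bits* is a predictor

$$\hat Y=F(M,\,WX,\,\omega)$$

with the following parts.

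- $W$ is a dense $N\times d$ hashed layer. The whole network has $n\ge\max(Nd,3)$ hashed weights.
- $\omega$ lists the buckets and signs of the weights outside $W$.
- $M$ is a string of $K\ge1$ bits that determines everything trained: $\psi$, biases, normalization parameters and any unshared layers. It may depend in any way on the task and on the entire hash.
- $F$ is any fixed function, and the test input $X$ is independent of $(M,h,g)$.

The model thus allows global memory sharing and any architecture after the first layer. It excludes connections that bypass $W$.

Information is measured in nats, $C$ and $c$ denote positive absolute constants, and $\tilde\Theta$ hides powers of $\log d$.

### 2.2 Pruning and random subspaces

Informed pruning chooses its mask after seeing the task, and we charge it for storing the mask. Random pruning chooses the mask independently of the task, at no charge. Gadhikar et al. (2023) study its expressive power.

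Gaussian subspace training (Li et al., 2018) uses $W=\sum_t\psi[t]G_t$. The entries of the matrices $G_t$ are independent standard normals, independent of the other layers' randomness.

### 2.3 Earlier theory

The closest result is the linear analysis of Desai and Shrivastava (2023). There, sharing and random pruning have the same expected residual and differ in its variance. Lin et al. (2019) prove approximation guarantees for sketched networks on low-dimensional data. Larsen et al. (2021) and Cheng et al. (2026) study the dimension at which random subspaces become trainable. Zhang (2026) finds sharp approximation rates for a *designed* affine parameter map with exact real parameters. Kumar et al. (2024) give information-theoretic obstacles to pruning at initialization. To our knowledge, no earlier lower bound for hashed networks captures a loss of order $d/m$ for every architecture.

Our proofs borrow several ideas. Summing information contractions along a chain rule is standard in distributed estimation (Braverman et al., 2016). Gavinsky et al. (2007) and Klartag and Regev (2011) use hypercontractivity to show that a short message says little about a random view of the sender's input. Theorem 2 is of Brascamp–Lieb type, like the inequality of Carlen et al. (2006) for the coordinates of a permutation. It differs in that the observer sees only a histogram. The gates in our construction act as a Bloomier filter (Chazelle et al., 2004).

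## 3 Collapse of STABLE-RPS

A random vector is *exchangeable* if permuting its coordinates preserves its law. Examples are i.i.d. features and uniformly random bags of tokens. Let $\tau(X)$ be the histogram of the values of $X$.

**Theorem 1 (Information limit of a hashed layer).** *Let $X$ be exchangeable, with coordinates in a set of $q$ real numbers. Under element-wise hashing or permuted STABLE-RPS, every hashed network with $K$ bits satisfies*

$$I\big(X;\hat Y\mid\tau(X)\big)\le C\,\frac{qKm\ln n}{d}.$$

**Corollary (Collapse).** *In the same setting, let $Y$ be any class label generated from $X$. The accuracy of the network, averaged over the hash, exceeds that of the best rule based on $\tau(X)$ by at most $C\sqrt{qKm\ln n/d}$.*

Both are proved in Appendix B.

**Interpretation:** The mutual information does not condition on the hash, because labels do not depend on it. Someone who knows the hash may be able to recover $X$ from $WX$, while the rest of the network cannot. If $q=O(1)$, $K=O(m)$ and $m=o(\sqrt{d/\ln n})$, the network's advantage over the histogram vanishes on every task, even if none of its weights is zero.

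The histogram has to be excluded. Take $0/1$ inputs and a single bucket with $\lambda\psi[0]=1$. As the width grows, the average squared pre-activation converges to the number of ones, with no training. This is the norm preservation that Desai and Shrivastava analyze.

**Why is the rate $m/d$?** A stored bit can reveal the sign of one weight. That weight is one of about $d/m$ terms in a bucket sum, so the bit is worth about $m/d$ nats. This calculation does not prove the theorem. The state can be any function of the hash, all rows see the same input, and exact sums reveal parities. The next inequality covers all such strategies.

For $f\ge0$ on a finite set with the uniform measure, write $\operatorname{Ent}f=\mathbb E[f\ln(f/\mathbb Ef)]$. A *density* is such a function with mean one.

**Theorem 2 (Entropy inequality for one bucket).** *Let $1\le s\le D/2$ and $n\ge\max(D,3)$. Let $X$ be an exchangeable vector of length $D$ over $q$ letters. For functions of a uniform $s$-subset $B$ of the coordinates, let $\Pi_x$ be conditional expectation given the histogram of $x$ on $B$. Every density $\mu$ satisfies*

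$$\mathbb E_X\operatorname{Ent}(\Pi_X\mu)\le\frac{Cq\ln n}{s}\left(\operatorname{Ent}\mu+n^{-2}\right).$$

Appendix A gives the proof. The inequality says that knowledge about the members of a bucket shrinks by a factor of nearly $s/q$ when it is used to predict their values. The additive term must be very small because we sum over all buckets of all rows.

## 4 Collapse without the random permutation

The cache-efficient form of STABLE-RPS omits the permutation. The following result covers it, along with bucket maps that are designed for the task.

**Theorem 3 (Arbitrary bucket maps).** *Let $X$ be uniform on $\{\pm1\}^d$. Fix any bucket map, on which $F$ may depend, such that every bucket occurring in a row of $W$ occurs there at least $s$ times. Let the signs be independent and uniform. Suppose that at test time each entry of $W$ is dropped independently with probability $\delta\ge(\ln s)/s$. Then every hashed network with $K$ bits satisfies*

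$$I(X;\hat Y)\le C\,\frac{K\ln n}{s}.$$

The proof is in Appendix B.

**Interpretation:** Suppose rows are stored contiguously and $d\ge2m$. Each row then contains at least $\lfloor d/m\rfloor-1$ whole partitions, so unpermuted STABLE-RPS satisfies the hypothesis with this value of $s$.

The noise need only remove about $\ln s$ of every $s$ terms, but it cannot be omitted from this statement. Take a row that uses each bucket exactly $s$ times, and fix $\psi[t]=(2s+1)^t$. Its pre-activation determines all $m$ bucket sums. Storing the product of the signs in each bucket then reveals $m$ independent parities of $X$, at a cost of $m$ bits.

## 5 Parameter sharing vs. pruning and random subspaces

**The selection task:** Let $1\le r\le d$ and $1\le k\le d/2$. The input $X$ is uniform among the $0/1$ vectors with exactly $k$ ones. After the architecture and its randomness are fixed, a uniformly random tuple $(i_1,\dots,i_r)$ of distinct features is given to the training algorithm. The network outputs a guess in $\{0,1\}^r$ for $(X_{i_1},\dots,X_{i_r})$.

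The network *solves* the task if its expected number of errors is at most $rk/(10d)$. This is a tenth of the error of always answering zero. Each stored parameter is charged at least one bit, so $K\ge m$.

**Theorem 4 (Memory needed for selection).** *The following hold for all sufficiently large $d$.*

1. *Every method needs $\Omega(r\log d)$ bits, and informed pruning solves the task with $O(r\log d)$ bits.*
2. *Under element-wise hashing or permuted STABLE-RPS, a hashed network that solves the task has $K\ge c\sqrt{rk/\ln n}$.*
3. *Under either hash, some network with $n\le d^4$ solves the task with $m=O(r\log^2d+\sqrt{rk}\log d)$ and $K=2m$. All its weights come from one globally shared array.*
4. *Random pruning cannot solve the task with at most $d/2$ first-layer weights.*
5. *If $W$ lies in a Gaussian random subspace, of any dimension, then solving the task requires $K\ge rk/11$.*

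Appendix C contains the proof. For networks of polynomial size, the resulting memory requirements are as follows.

| Method | General $k$ | Dense inputs, $k=d/2$ |
|---|---|---|
| Informed pruning | $\tilde\Theta(r)$ | $\tilde\Theta(r)$ |
| RPS | $\tilde\Theta(r+\sqrt{rk})$ | $\tilde\Theta(\sqrt{rd})$ |
| Random pruning | $\Omega(d)$ | $\Omega(d)$ |
| Gaussian subspace | $\Omega(rk)$ | $\Omega(rd)$ |

**Interpretation:** When $k\le r$, as with an embedding table and short bags of tokens, uninformed sharing matches informed pruning up to logarithms. On dense inputs its cost is the geometric mean of $r$ and $d$. For small $r$, it is then polynomially better than random pruning and polynomially worse than informed pruning.

Hashing also improves quadratically on a Gaussian subspace in the dense case. The construction exploits a feature that Gaussian subspaces lack: one large array entry makes the hashed layer effectively sparse.

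## 6 Discussion and Conclusion

Keeping every connection does not make a compressed layer usable. On exchangeable data, the memory of a hashed network must also pay for partly undoing the hash. For dense binary inputs this cost causes collapse at $m=\sqrt d$, up to logarithms.

These results do not contradict the image experiments of Desai and Shrivastava, which use convolutions and inputs far from exchangeable. Our construction is an existence result for a particular architecture. We do not show that gradient descent finds it, or that a plain multilayer perceptron attains the same rate.

Two questions remain. One is what replaces $d$ for general correlated features. The other is whether a single binary label that depends on $r$ features, such as their majority, already needs memory of order $\sqrt{rd}$.

## References

- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
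- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.
- E. Carlen, E. Lieb, M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 2006.
- B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal. The Bloomier filter. *SODA*, 2004.
- W. Chen, J. Wilson, S. Tyree, K. Weinberger, Y. Chen. Compressing neural networks with the hashing trick. *ICML*, 2015.
- A. Cheng, A. Eslamian, J. Cheng, M. Zargham, Q. Cheng. Predicting when random low-dimensional reparameterizations train neural networks. arXiv:2608.12597, 2026.
- A. Desai, A. Shrivastava. In defense of parameter sharing for model-compression. arXiv:2310.11611, 2023.
- Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electron. J. Combin.*, 2016.
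- A. Gadhikar, S. Mukherjee, R. Burkholz. Why random pruning is all we need to start sparse. *ICML*, 2023.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- T. Kumar, K. Luo, M. Sellke. No free prune: information-theoretic barriers to pruning at initialization. *ICML*, 2024.
- B. Larsen, S. Fort, N. Becker, S. Ganguli. How many degrees of freedom do we need to train deep networks. arXiv:2107.05802, 2021.
- C. Li, H. Farkhoor, R. Liu, J. Yosinski. Measuring the intrinsic dimension of objective landscapes. *ICLR*, 2018.
- Y. Lin, Z. Song, L. Yang. Towards a theoretical understanding of hashing-based neural nets. *AISTATS*, 2019.
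- B. Sagan. *The Symmetric Group*. Springer, 2001.
- H. Tanaka, D. Kunin, D. Yamins, S. Ganguli. Pruning neural networks without any data by iteratively conserving synaptic flow. *NeurIPS*, 2020.
- S. Zhang. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.

## Appendix A. Theory: analysis of one bucket

The proofs use four published results.

- **(F1)** (Bonami, 1970.) For real $f$ on a cube $\{\pm1\}^u$ and $0\le t\le1$, we have $\sum_St^{|S|}\hat f(S)^2\le\|f\|_{1+t}^2$.
- **(F2)** (Sagan, 2001; Filmus, 2016.) For $s\le D/2$, the functions on $s$-subsets of a $D$-set split orthogonally as $V_0\oplus\dots\oplus V_s$. These are pairwise non-isomorphic, absolutely irreducible representations of $S_D$, and $V_0$ consists of the constants. The isomorphism class of $V_\ell$ does not depend on $s$, and $\dim V_\ell=\binom D\ell-\binom D{\ell-1}$. For any $\ell$ disjoint pairs $(u_i,v_i)$, the space $V_\ell$ contains $\prod_i(\mathbf 1_B(u_i)-\mathbf 1_B(v_i))$.
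- **(F3)** (Hoeffding, 1963.) The moment generating function of a sum sampled without replacement is at most that of the corresponding sum sampled with replacement. Chernoff bounds therefore apply to it.
- **(F4)** (Carlen and Cordero-Erausquin, 2009.) Let $\gamma_u$ be the standard Gaussian measure on $\mathbb R^u$. Let $\Theta$ be a finitely supported random unit vector with $\mathbb E\,\Theta\Theta^\top=I/u$. For a probability measure $\mu$, let $\mu_\theta$ be its marginal along $\theta$. Then $\mathbb E\,\mathrm{KL}(\mu_\Theta\|\gamma_1)\le\mathrm{KL}(\mu\|\gamma_u)/u$.

We also use standard properties of $\operatorname{Ent}$. It is homogeneous and subadditive, and conditional expectation does not increase it. Moreover $\operatorname{Ent}f\le\operatorname{Var}f/\mathbb Ef$, and $\operatorname{Ent}\nu\le\ln\mathbb E\nu^2$ for a density $\nu$.

### A.1 From bounded densities to all densities

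**Lemma A.** *Let $n\ge3$, $1\le s\le n$, $q\ge1$ and $c_0=180$. Let $\Pi$ be a random conditional expectation operator on a uniform space with at most $2^n$ points. Put $\Psi(f)=\mathbb E\operatorname{Ent}(\Pi f)$, and assume:*

- *(a) $\mathbb E\operatorname{Var}(\Pi f)\le(c_0q/s)\operatorname{Var}f$ for all $f$;*
- *(b) $\Psi(\nu)\le c_0q\kappa/s$ for every integer $1\le\kappa\le s/c_0$ and every density $\nu\le e^\kappa$;*
- *(c) $\Psi(\nu)\le c_0q\ln n$ for every density $\nu$.*

*Then every density $\mu$ satisfies $\Psi(\mu)\le(Cq\ln n/s)(\operatorname{Ent}\mu+n^{-2})$.*

*Proof.* If $s\le10c_0\ln n$, the claim follows from $\Psi(\mu)\le\operatorname{Ent}\mu$. Assume $s>10c_0\ln n$.

Write $\operatorname{Ent}\mu=\mathbb E\varphi(\mu)$, where $\varphi(u)=u\ln u-u+1\ge0$. For $u\le e^2$ we have $(u-1)^2\le15\varphi(u)$, because $\varphi''(u)=1/u$. For $u>e^2$ we have $\varphi(u)\ge\frac12u\ln u\ge1$.

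Split $\mu$ into the pieces

$$\mu_0=\mu\mathbf 1[\mu\le e^2],\qquad\mu_a=\mu\mathbf 1[e^a<\mu\le e^{a+1}]\quad(2\le a\le n),$$

and let $p_a=\mathbb E\mu_a$. The bounds on $\varphi$ give

$$\sum_{a\ge2}ap_a\le2\operatorname{Ent}\mu,\qquad1-p_0\le\operatorname{Ent}\mu,\qquad\operatorname{Var}\mu_0\le\mathbb E(\mu_0-1)^2\le15\operatorname{Ent}\mu.$$

By subadditivity it suffices to bound $\Psi$ on each nonzero piece.

*The bottom piece.* If $p_0\ge1/2$, then $\operatorname{Var}\mu_0/p_0\le30\operatorname{Ent}\mu$. If $p_0<1/2$, the same holds because $\operatorname{Var}\mu_0/p_0\le e^2$ and $\operatorname{Ent}\mu>1/2$. So (a) gives $\Psi(\mu_0)\le(30c_0q/s)\operatorname{Ent}\mu$.

*Pieces with $a\ge2$ and $p_a<n^{-4}$.* By (c), these contribute at most $c_0qn^{-3}\ln n\le(c_0q\ln n/s)\,n^{-2}$ in total.

*The remaining pieces.* The density $\nu_a=\mu_a/p_a$ is at most $e^\kappa$, where

$$\kappa=a+1+\lceil4\ln n\rceil\le2a+5\ln n.$$

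If $\kappa\le s/c_0$, then (b) gives $\Psi(\nu_a)\le5c_0qa\ln n/s$. Otherwise $a>s/(4c_0)$, and (c) gives $\Psi(\nu_a)\le4c_0^2qa\ln n/s$. Multiply by $p_a$, sum over $a$, and use $\sum ap_a\le2\operatorname{Ent}\mu$. ∎

### A.2 Proof of Theorem 2

If $q>s/2$, the theorem follows from $\Psi(\mu)\le\operatorname{Ent}\mu$. Assume $q\le s/2$. We verify the hypotheses of Lemma A.

**The spectrum.** The operator $\Pi_x$ averages over the permutations that fix $x$. It therefore preserves each $V_\ell$, and its trace there is the dimension of the space of vectors fixed by those permutations.

By (F2), $V_\ell$ also occurs among the functions on $\ell$-subsets. The trace is thus at most the number of possible histograms of an $\ell$-subset, which is at most

$$\Gamma_\ell=\binom{\ell+q-1}{\ell}.$$

Exchangeability makes $\mathbb E\Pi_X$ commute with $S_D$. Writing $f_\ell$ for the component of $f$ in $V_\ell$, Schur's lemma gives

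$$\mathbb E\|\Pi_Xf\|_2^2=\sum_{\ell=0}^s\rho_\ell\|f_\ell\|_2^2,\qquad\rho_0=1,\qquad\rho_\ell\le\frac{\Gamma_\ell}{\dim V_\ell}.\tag{1}$$

Since $\dim V_\ell\ge\binom D\ell/(\ell+1)$ and $D-\ell\ge s$,

$$\rho_\ell\le(\ell+1)\prod_{i=0}^{\ell-1}\frac{q+i}{s+1+i}.$$

Each factor of the product is at most $3/4$. For $1\le\kappa\le\ell$, the first $\kappa$ factors multiply to at most $\Gamma_\kappa(\kappa/s)^\kappa$. Also $(\ell+1)(3/4)^{\ell-\kappa}\le\frac98(\kappa+1)\le3^\kappa$. Hence

$$\rho_\ell\le\Gamma_\kappa(3\kappa/s)^\kappa\qquad(1\le\kappa\le\ell\le s).\tag{2}$$

Taking $\kappa=1$ proves (a).

**Hypothesis (b).** Let $\nu\le e^\kappa$ be a density, with $1\le\kappa\le s/180$. Fix $P=\lfloor D/2\rfloor$ disjoint pairs $(u_i,v_i)$. Put $y_i=\mathbf 1_B(u_i)-\mathbf 1_B(v_i)$ and $y^S=\prod_{i\in S}y_i$.

Let $\mathcal O$ be the orbit of $B$ under swaps within these pairs. Given $\mathcal O$, the nonzero $y_i$ are independent uniform signs, and they determine $B$. Apply the triangle inequality, then (F1) on each orbit, then Jensen's inequality:

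$$\Big(\sum_St^{|S|}\langle\nu,y^S\rangle^2\Big)^{1/2}\le\mathbb E\Big[\mathbb E[\nu^{1+t}\mid\mathcal O]^{1/(1+t)}\Big]\le\|\nu\|_{1+t}\le e^{\kappa t}.$$

For $1\le\ell<\kappa$, the choice $t=\ell/\kappa$ gives

$$\sum_{|S|=\ell}\langle\nu,y^S\rangle^2\le(e^2\kappa/\ell)^\ell.\tag{3}$$

Now choose the pairs uniformly at random. By (F2) and Schur's lemma, each term on the left of (3) has mean $\|y^S\|_2^2\,\|\nu_\ell\|_2^2/\dim V_\ell$. There are $\binom P\ell\ge(D/3\ell)^\ell$ terms. Using falling factorials and $\ell\le s/2$,

$$\|y^S\|_2^2=2^\ell\,\frac{(s)_\ell\,(D-s)_\ell}{(D)_{2\ell}}\ge\Big(\frac{s}{4D}\Big)^\ell.$$

Consequently

$$\frac{\|\nu_\ell\|_2^2}{\dim V_\ell}\le\Big(\frac{12e^2\kappa}{s}\Big)^\ell\le\theta^\ell,\qquad\text{where }\theta=\frac{90\kappa}{s}\le\frac12.$$

In (1), each level $\ell<\kappa$ therefore contributes at most $\Gamma_\ell\theta^\ell$. By (2) and $\|\nu\|_2^2\le e^\kappa$, the levels $\ell\ge\kappa$ together contribute at most $\Gamma_\kappa\theta^\kappa$. Thus

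$$\Psi(\nu)\le\ln\mathbb E\|\Pi_X\nu\|_2^2\le\ln\sum_{\ell\ge0}\Gamma_\ell\theta^\ell=-q\ln(1-\theta)\le\frac{180q\kappa}{s}.$$

**Hypothesis (c).** Condition on $\tau(X)$, and let $T$ be the histogram of $X$ on $B$. The variable $T$ has one and the same law $\pi$ when $X$ is fixed and $B$ is uniform, and when $B$ is fixed and $X$ is random. Draw $B$ from $\nu$. Then

$$\Psi(\nu)=\mathbb E\ln\frac{\Pr_\nu(T\mid X)}{\pi(T)}\le\mathbb E\ln\frac1{\pi(T)}=H(\pi)\le q\ln(s+1)\le q\ln n.$$

Lemma A now gives the theorem. ∎

## Appendix B. Theory: analysis of a hashed layer

### B.1 Proof of Theorem 1 and its corollary

In each row of $W$, group the columns by their pair (bucket, sign). This gives $2m$ *cells* per row. List all cells $B_e$ row by row, and let $T_e$ be the histogram of $X$ on $B_e$. The output $\hat Y$ is a function of $(M,T,\omega)$.

Condition throughout on $\tau(X)$, on $\omega$ and on the cell sizes. The last two are independent of $X$, so it suffices to bound $I(X;M,T)$ under this conditioning and then average.

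Both hashes are invariant under permutations of the weights. Under the conditioning, the rows are therefore independent uniform partitions with the given cell sizes. In particular $T$ is independent of $X$. Since $M$ is also independent of $X$,

$$I(X;M,T)=I(X;M\mid T)\le I(M;X,T)=I(M;T\mid X)\le K.\tag{4}$$

This proves the theorem when $d<64m\ln n$. Assume $d\ge64m\ln n$, so that there are $2mN\le n$ cells.

**Cells are large.** Each bucket has probability at least $1/(2m)$ under element-wise hashing, and load at least $n/(2m)$ under STABLE-RPS. So before the conditioning, each cell has mean size at least $d/(4m)$. For STABLE-RPS this also holds given the loads.

By (F3) and a union bound, some cell is smaller than $d/(8m)$ with probability at most $ne^{-d/(32m)}\le1/n$. By (4), this event contributes at most $K/n\le K/d$. From now on, suppose that all cells have size at least $d/(8m)$.

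**One cell at a time.** Let $Q_e$ be the set of columns not used by the earlier cells in the row of $e$. Given $(X,B_{<e})$, the cell $B_e$ is a uniform subset of $Q_e$ of the prescribed size. The conditional law of $T_e$ thus depends only on the histogram of $X$ on $Q_e$, which is determined by $T_{<e}$.

Hence $I(B_{<e};T_e\mid X,T_{<e})=0$, and

$$I(M;T_e\mid X,T_{<e})\le I(M,B_{<e};T_e\mid X,T_{<e})=I(M;T_e\mid X,B_{<e}).\tag{5}$$

The last cell of a row contributes zero. For any other cell, both $B_e$ and $Q_e\setminus B_e$ have size at least $d/(8m)$. Given $X$, the histograms on these two sets determine each other. We may therefore apply Theorem 2 to the smaller one.

Fix $B_{<e}$, and let $\mu_M$ be the density of $B_e$ given $M$. The restriction of $X$ to $Q_e$ is exchangeable and independent of $(M,B_e)$. The information on the right of (5) is then $\mathbb E_M\mathbb E_X\operatorname{Ent}(\Pi_X\mu_M)$, while $\mathbb E_M\operatorname{Ent}\mu_M$ is the information between $M$ and $B_e$. Theorem 2 and the chain rule give

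$$I(M;T\mid X)\le\frac{8Cqm\ln n}{d}\sum_e\big(I(M;B_e\mid B_{<e})+n^{-2}\big)\le\frac{8Cqm\ln n}{d}(K+1).$$

This proves Theorem 1.

For the corollary, data processing gives $I(Y;\hat Y\mid\tau)\le I(X;\hat Y\mid\tau)=:J$. By Pinsker's inequality, the law of $(\tau,Y,\hat Y)$ is within total variation $\sqrt{J/2}$ of its version in which $Y$ and $\hat Y$ are independent given $\tau$. In that version, $\hat Y$ is a randomized rule based on $\tau$. ∎

### B.2 Proof of Theorem 3

A cell now consists of the entries of a row that share a bucket. Consider a nonempty cell, of size $D\ge s$, with signs $g\in\{\pm1\}^D$. Let $y\in\{0,\pm1\}^D$ be the input on the cell, with dropped entries set to zero, and let $u$ be the size of its support. Let $\Pi$ be conditional expectation given $\langle g,y\rangle$. We verify Lemma A with $q=1$.

The functions $\binom u\ell^{-1/2}\sum_{|S|=\ell}y^Sg^S$, for $0\le\ell\le u$, form an orthonormal basis of the range of $\Pi$. Averaging over the signs and the support of $y$ gives

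$$\mathbb E\|\Pi f\|_2^2=\sum_S\hat f(S)^2\,\frac{\Pr(u\ge|S|)}{\binom D{|S|}}.$$

Every multiplier with $S\ne\emptyset$ is at most $1/s$. At the top level this uses $(1-\delta)^D\le1/s$. So (a) holds.

For (b), apply (F1) with $t=i/\kappa$ to $\nu$ and to $\nu\prod_jg_j$. The levels contribute as follows.

- For $1\le i<\kappa$, levels $i$ and $D-i$ each have Fourier weight at most $(e^2\kappa/i)^i$. Each therefore contributes at most $(e^2\kappa/s)^i$.
- Levels $\kappa,\dots,D-\kappa$ together contribute at most $e^\kappa/\binom D\kappa\le e\kappa/s$.
- Level $D$ contributes at most $1/s$.

Thus $\mathbb E\|\Pi\nu\|_2^2\le1+34\kappa/s$, which gives (b).

For (c), condition on $u$ and argue as at the end of A.2. This gives $\Psi(\nu)\le\ln(D+1)\le2\ln n$.

Let $\Delta$ be the dropping pattern and $Z$ the list of cell sums, and condition on $\omega$. The pair $(Z,\Delta)$ is independent of $X$, and the signs $g_e$ of different cells are independent. As in (4) and (5),

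$$I(X;\hat Y)\le I(M;Z\mid X,\Delta)\le\sum_eI(M;Z_e\mid X,\Delta,g_{<e}).$$

Lemma A bounds the sum by

$$\frac{C\ln n}{s}\sum_e\big(I(M;g_e\mid g_{<e})+n^{-2}\big)\le\frac{C\ln n}{s}(K+1).\qquad∎$$

## Appendix C. Theory: analysis of the selection task

Put $p=k/d\le1/2$.

### C.1 Parts 1, 2, 4 and 5 of Theorem 4

**Part 1.** Informed pruning keeps one weight in each row of an $r\times d$ layer and stores the $r$ indices.

For the lower bound, fix the task-independent randomness so that the average error is at most $rp/10$. At least half of all tuples are then served by some state with error at most $rp/5$.

For $i\ne i'$ we have $\Pr(X_i\ne X_{i'})\ge p$. Two tuples served by the same state therefore agree in at least $u=\lceil3r/5\rceil$ places. So one state serves at most a fraction $2^r/(d)_u\le2^r(e/d)^u$ of the tuples. Hence $2^{K+r}(e/d)^u\ge1/2$, and $K=\Omega(r\log d)$.

**Information needed for selection.** Suppose a network solves the task, and fix a tuple whose expected error is at most $rp/10$. Let $\phi(x,\hat y)=\frac12\sum_a\hat y_ax_{i_a}$, and let $|\hat y|$ count the ones of $\hat y$. Then $\mathbb E\phi(X,\hat Y)\ge0.45rp$ and $\mathbb E|\hat Y|\le1.1rp$.

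For fixed $\hat y$, (F3) gives

$$\ln\mathbb Ee^{\phi(X,\hat y)}\le p(\sqrt e-1)|\hat y|\le0.325|\hat y|.$$

The variational formula for relative entropy now yields

$$I(X;\hat Y)\ge(0.45-0.3575)\,rp\ge\frac{rk}{11d}.\tag{6}$$

**Part 2.** The histogram of $X$ is constant. Theorem 1 and (6) give $Km\ge c\,rk/\ln n$, and $K\ge m$.

**Part 4.** Let $O$ be the set of connected features, and let $D=d-|O|\ge d/2$. For $i\notin O$, put $p'=\Pr(X_i=1\mid X_O)$. Any guess for $X_i$ is wrong with probability at least

$$\mathbb E\,p'(1-p')=\frac{D-1}{D}\cdot\frac{k(d-k)}{d(d-1)}\ge\frac p4.$$

Each $i_a$ lies outside $O$ with probability at least $1/2$. The expected error is therefore at least $rp/8>rp/10$.

**Part 5.** Index by $e$ all rows of all the matrices $G_t$. Condition on their sums and on the other layers' randomness. The projections $G_e^\perp$ of the rows onto $\mathbf 1^\perp$ remain independent standard Gaussians.

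Let $\Theta=(X-p\mathbf 1)/\|X-p\mathbf 1\|$, whose denominator is constant. By symmetry, $\mathbb E\,\Theta\Theta^\top$ is $1/(d-1)$ times the identity on $\mathbf 1^\perp$. The output is a function of $M$ and the variables $Z_e=\langle G_e^\perp,\Theta\rangle$, and $Z$ is independent of $X$. Arguing as in (4) and (5) and then applying (F4),

$$I(X;\hat Y)\le\sum_eI(M;Z_e\mid X,G^\perp_{<e})\le\frac1{d-1}\sum_eI(M;G_e^\perp\mid G^\perp_{<e})\le\frac{K\ln2}{d-1}.$$

Together with (6), this gives $K\ge rk/11$ for $d\ge4$.

### C.2 Part 3 of Theorem 4

**Architecture.** Set

$$L=\lceil6\log_2d\rceil,\quad m=\big\lceil2^{19}(rL^2+L\sqrt{rk})\big\rceil,\quad R=\lceil256L(1+k/m)\rceil,\quad N=8mRr.$$

Then $512rRL\le m$ and $N\le m^2$.

The first layer has rows $w_1,\dots,w_N$. It is followed by $L$ diagonal layers, whose weights $b_{jl}$ we call *gains*. All $n=N(d+L)$ weights are hashed into one array, with multiplier one. For large $d$ we have $N\le d^3$, $n\le d^4$ and $N(L+1)\le n/4$.

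Divide the rows into $r$ fixed groups of size $8mR$. Output $a$ is $1$ exactly when

$$S_a=\sum_{j\in\text{group }a}\Big(\prod_{l=1}^Lb_{jl}\Big)\langle w_j,x\rangle>2dR.$$

Fix the tuple and an input $x$ with $k$ ones. We choose $\psi$ without looking at $x$, and show that all outputs are correct with probability at least $1-d^{-2}$.

We will repeatedly expose buckets one weight at a time. As long as at most $n/2$ weights are exposed, the next one falls in any given bucket with conditional probability at most $4/m$. For STABLE-RPS this holds because every load is at most $2n/m$.

**Step 1: selecting rows.** In group $a$, select the first $R$ rows $j$ that have $h(j,i_a)=0$ and no gain in bucket $0$.

The expected number of rows with $h(j,i_a)=0$ is at least $4R$, also given the loads in the case of STABLE-RPS. By (F3), there are at least $2R$ such rows except with probability $e^{-R/2}$. Each of the first $2R$ has a gain in bucket $0$ with conditional probability at most $4L/m\le1/8$. So the selection fails in a given group with probability at most

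$$e^{-R/2}+\binom{2R}R8^{-R}\le e^{-R/2}+2^{-R}.$$

**Step 2: switching off the other rows.** Call a gain *private* if its bucket is nonzero and contains no other gain of a selected row. We show that every row has a private gain with high probability.

Fix a row. The probability that at least $L/3$ of its gains lie in bucket $0$ is at most $2^L(4/m)^{L/3}\le2^{-L}$.

Next condition on the set $h^{-1}(0)$, which determines the selection. The bound $4/m$ remains valid while the gains are exposed. For element-wise hashing the probability is now $1/(m-1)$, and for STABLE-RPS we have $|h^{-1}(0)|+NL\le n/2$.

Expose the gains of all selected rows other than the fixed row. Then expose, in order, the fixed row's gains outside bucket $0$. Call one of these a *repeat* if it falls in the bucket of a previously exposed gain. Each is a repeat with conditional probability at most $4(rR+1)L/m\le1/64$. So the row has at least $L/3$ repeats with probability at most $2^L64^{-L/3}=2^{-L}$.

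Suppose the row has no private gain. Each of its non-repeats outside bucket $0$ is then followed by a repeat in the same bucket. At least half of its gains outside bucket $0$ are therefore repeats, and one of the two events above must occur. By a union bound, every row has a private gain except with probability $2N2^{-L}$.

Now define the array:

- $\psi[0]=4d$;
- $\psi[t]\in\{\pm1\}$ if bucket $t$ contains a gain of a selected row;
- $\psi[t]=0$ otherwise.

Every unselected row has a zero gain, namely its private one. For a selected row $j$ in group $a$, choose the sign in one of its private buckets so that $\prod_lb_{jl}=g(j,i_a)$. This choice changes no other gain of a selected row. The array takes two bits per entry.

**Step 3: reading the feature.** All array entries outside bucket $0$ have magnitude at most one. Hence

$$\big|S_a-4d(Rx_{i_a}+E_a)\big|\le dR,\qquad E_a=\sum_{j}\ \sum_{i\ne i_a,\ x_i=1}g(j,i_a)\,g(j,i)\,\mathbf 1[h(j,i)=0],$$

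where $j$ runs over the selected rows of group $a$. Output $a$ is therefore correct whenever $|E_a|<R/4$.

The selection in group $a$ depends only on the buckets of its gains and of its entries in column $i_a$. Condition on these alone. Then expose the at most $Rk\le n/4$ entries that appear in $E_a$. Each term is nonzero with conditional probability at most $4/m$, and its sign is independent and uniform. For $|t|\le1$ this gives

$$\mathbb Ee^{tE_a}\le\exp\big(4Rk(\cosh t-1)/m\big)\le\exp(4Rkt^2/m).$$

Taking $t=1/(32(1+k/m))$, we obtain

$$\Pr(|E_a|\ge R/4)\le2e^{-tR/8}\le2e^{-L}.$$

For large $d$, the total failure probability of the three steps is at most

$$r\big(e^{-R/2}+2^{-R}+2e^{-L}\big)+2N2^{-L}\le d^{-2}.$$

The expected number of errors is thus at most $r/d^2\le rk/(10d)$, so the network solves the task. ∎
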